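\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\textbf{Polynomial Lower Bounds for Sequentially Fitted Core Components}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core components of Pe\~na and Yohai forecast a vector time series by fitting one dynamic component at a time to the current residuals. Without lags this is as good as fitting the components jointly. We show that with lags it can be polynomially worse, even with infinite stationary data and exact least squares at every step. Suppose that the predictors are purely nondeterministic, the lags are unrestricted, and $r$ jointly fitted components give the optimal linear forecast. Then $r/\epsilon$ sequential components suffice for a relative excess error $\epsilon$. We construct models with i.i.d.\ predictors in which $r\epsilon^{-\nu}$ are necessary, for an absolute constant $\nu>0$. In these models $r$, the dimension and the number of lags grow polynomially in $1/\epsilon$. When the lags are bounded, with at least two allowed in the loadings, we find the exact worst-case exponent for regressions with three responses: after $s$ components the relative excess error is $s^{-\alpha+o(1)}$, where $\alpha\approx0.365$ is the exponent of matching pursuit. This rate is attained by static regressions with $s+5$ predictors, most of them with roots near the unit circle.
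\end{abstract}

\noindent{\it Keywords:} Core components; Dynamic dimension reduction; Greedy algorithms; Reduced rank regression; Triangular matrices.

\section{Introduction}

Replacing many predictors by a few components is a basic tool for forecasting large sets of time series. For independent data the components can be found one at a time. If the best rank one regression is fitted repeatedly to the current residuals, then $s$ steps give the best regression of rank $s$; see Reinsel and Velu (1998). The dynamic principal components of Brillinger (1981) share this property, since they are computed frequency by frequency, but they use future values of the series.

One-sided components avoid this difficulty. Pe\~na, Smucler and Yohai (2019) introduced them for reconstructing a vector series. Pe\~na and Yohai (2025) proposed a general forecasting version, the core components. Each is a linear combination of present and past predictors, and it enters the forecast together with some of its lags. It is fitted to the residuals of the previous components, which are not revised. These authors proved that the limit points of their algorithm are critical points and that, under a uniqueness condition, the unpenalized estimators of a fixed number of components are consistent. These results do not say how good the limiting forecast is. In particular, if a few components describe the data exactly, will the procedure find a description of comparable size?

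Sequential fitting has been studied in other settings. For static regression, Vandchali, Liao and Kyrillidis (2025) bound the propagation of errors caused by inexact steps. For tensors, Stegeman and Comon (2010) showed that subtracting a best rank one approximation may increase the rank. For an arbitrary dictionary in a Hilbert space, the procedure is known as matching pursuit, or the pure greedy algorithm. Upper bounds for its error were given by DeVore and Temlyakov (1996) and Sil'nichenko (2004). Lower bounds were given by Livshitz and Temlyakov (2003), Livshits (2009) and Klusowski and Siegel (2023), who determined the exact exponent. These lower bounds use specially designed dictionaries. They do not apply directly to core components, whose dictionary contains every filter of a prescribed form.

This article makes two contributions. The first concerns unrestricted lags. We prove that the worst-case ratio between the number of sequential components needed for accuracy $\epsilon$ and the number $r$ of joint components that are exact lies between $\epsilon^{-\nu}$ and $\epsilon^{-1}$, for small $\epsilon$ and an absolute $\nu>0$. The worst case is taken over all $r$, and the lower bound has i.i.d.\ predictors. It comes from a recursive construction in which globally optimal steps turn a problem into six smaller copies of a problem with one quarter of its rank. Optimality is certified with the distance formula of Arveson (1975). The duality between rank one analytic functions and analytic approximation that lies behind this certificate is classical; see Baratchart, Nazarov and Peller (2009).

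The second contribution concerns bounded lags. When two or more lags are allowed in the loadings, we show that a static regression with three responses can force the procedure to follow the example of Klusowski and Siegel. Together with the bound of Sil'nichenko, this gives the exact worst-case exponent. The value of the exponent is due to these authors; what is new is that core components attain it.

Section 2 defines the population procedure and gives a small example. Sections 3 and 4 treat unrestricted and bounded lags. Section 5 transfers the lower bounds to the estimated procedure, and Section 6 concludes. All proofs are in the Appendix.

\section{The Sequential Procedure in the Population}

\subsection{Definition of the Paths}

Let $(y_t,z_t)$ be stationary with zero mean and finite variance, where $y_t\in\mathbb R^q$ and $z_t\in\mathbb R^m$, and fix a horizon $h$. Let $\mu_t\neq0$ be the best linear forecast of $y_{t+h}$ from $z_t,z_{t-1},\dots$. For a stationary vector series $R$, put $\|R\|^2=E|R_t|^2$. The mean squared error of a linear forecast $M_t$ exceeds that of $\mu_t$ by $\|\mu-M\|^2$.

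A \emph{core term} with lags $(c,k)$ is a series
\[
M_t=\gamma(B)\beta(B)'z_t ,
\]
where $B$ is the backshift operator and $\beta$, $\gamma$ are real vector polynomials of dimensions $m$, $q$ and degrees at most $c$, $k$. Here $\beta(B)'z_t$ is the core component and $\gamma$ contains its loadings. Let $\D_{c,k}$ be the set of these terms, and let $\D_\infty$ be the closure of the union of all the sets $\D_{c,k}$.

A \emph{path} in one of these sets $\D$ is a sequence
\begin{equation}\label{path}
R_0=\mu,\qquad M_i\in\arg\min_{M\in\D}\|R_{i-1}-M\|,\qquad R_i=R_{i-1}-M_i .
\end{equation}
This is the population version of the least squares procedure of Pe\~na and Yohai (2025). Minimizers need not be unique, and all our bounds hold for every choice. We measure the performance by the relative excess error
\[
\E_s=\|R_s\|^2/\|\mu\|^2,
\]
which is nonincreasing in $s$.

\subsection{An Example}\label{example}

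Let the predictors $u_t,\phi_t,v_t$ be independent standard white noises, let $\tau\ge4$, and take
\begin{equation}\label{ex}
\mu_t=\big(3u_t,\ \ \tau u_{t-1},\ \ (\tau^2-1)u_{t-2}+\tau\phi_{t-1}+2v_t\big)'.
\end{equation}
The two components $u_t$ and $\tau\phi_{t-1}+2v_t$ reproduce $\mu_t$ exactly. Put $\omega=1/(1+\tau^2)$ and let $e_i$ be the coordinate vectors. We check in the Appendix that, with two or more lags on each side, the path is unique and begins with
\begin{equation}\label{three}
\begin{gathered}
M_1=\tau^2\omega\,(0,1,\tau B)'(\tau u_{t-1}+\phi_t),\qquad
M_2=(3,\tau\omega B,-\omega B^2)'u_t,\\
M_3=e_3(\tau\omega\phi_{t-1}+2v_t),\qquad R_3=-\tau^2\omega\,e_2\phi_t .
\end{gathered}
\end{equation}
The first term introduces $\phi_t$ in the forecast of the second response, which does not depend on it. A fourth component is needed only to undo this. Both of our lower bounds hide a difficult problem in errors of this kind.

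\section{Core Components with Unrestricted Lags}

The \emph{dynamic rank} of $\mu_t$ is the rank of its spectral density. A sum of $r$ core terms has dynamic rank at most $r$. The next theorem gives a guarantee that depends neither on the dimensions nor on the collinearity of the predictors.

\begin{theorem}\label{upper}
Suppose that $z_t$ is purely nondeterministic and that $\mu_t$ has dynamic rank at most $r$. Then $\mu$ is a sum of $r$ elements of $\D_\infty$, paths in $\D_\infty$ exist, and each of them satisfies
\[
\E_s\le\frac{r-1}{r+s-1},\qquad s\ge1 .
\]
\end{theorem}
\textbf{Proof} See the Appendix.

\medskip
Thus $r/\epsilon$ sequential components suffice to obtain $\E_s\le\epsilon$, for $0<\epsilon<1$. One might expect that the order $r\log(1/\epsilon)$ is enough, as it would be if the rank of the residuals did not grow. Our main result shows that this is false.

\begin{theorem}\label{lower}
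There is an absolute constant $\theta\in(0,1)$ with the following property. For every $j\ge1$ there is a model
\[
y_{t+h}=A(B)z_t+\varepsilon_{t+h},\qquad q=m=15^j,
\]
with $z_t$ i.i.d.\ $N(0,I)$ and $\varepsilon_t$ an independent Gaussian white noise, such that:
\begin{enumerate}
\item[(a)] $\mu_t=A(B)z_t$ is a sum of $r=4^j$ core terms with lags $(60^j,60^j)$;
\item[(b)] every path in $\D_\infty$, or in $\D_{c,k}$ with $c,k\ge60^j$, satisfies
\[
\E_s\ge\theta^{2j}\qquad\text{for all } s\le 8(6^j-4^j).
\]
\end{enumerate}
Consequently, with $\nu=\log(3/2)/\log(\theta^{-2})$, for every $0<\epsilon<\theta^2$ one of these models requires more than $r\epsilon^{-\nu}$ sequential components to reach $\E_s\le\epsilon$.
\end{theorem}
\textbf{Proof} See the Appendix.

\medskip
In these models the predictors are orthonormal, the correct lags are allowed, and each step is solved globally. The loss is therefore due to the sequential fitting alone. Note that $r$ grows as $\epsilon$ decreases, so the theorem excludes any bound on the number of components of the form $r\,\epsilon^{-o(1)}$ that is uniform in $r$.

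\section{Core Components with a Bounded Number of Lags}

In practice the lags are chosen below fixed bounds $c$ and $k$. Put $x_t=(z_t',\dots,z_{t-c}')'$ and consider the reduced rank regression $\mu_t=Ax_t$, where $A$ has rank $r$. With $k=0$ the procedure is exact after $r$ steps. Allowing lags in the loadings can only improve the first step, but it can spoil the following ones.

Let $\alpha=\varkappa/(2+\varkappa)\approx0.365$, where $\varkappa>1$ is the root of
\[
(1+\varkappa)^{1/(2+\varkappa)}\Big(1+\frac1{1+\varkappa}\Big)=1+\frac1\varkappa .
\]

\begin{theorem}\label{bounded}
\begin{enumerate}
\item[(a)] If $\mu_t=Ax_t$ with $A$ of rank $r$, then every path in $\D_{c,k}$ satisfies $\E_s\le Crs^{-\alpha}$, where $C$ is an absolute constant.
\item[(b)] Let $c\ge0$, $k\ge2$ and $\alpha'>\alpha$. There is $C'=C'(c,k,\alpha')>0$ with the following property. For every $s\ge1$ there is a stationary Gaussian VARMA series $z_t$ of dimension $s+5$, with nonsingular spectral density, such that in the static regression
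\[
y_{t+h}=(z_{1,t},z_{2,t},z_{3,t})'+\varepsilon_{t+h},
\]
with $\varepsilon_t$ an independent Gaussian white noise, every path in $\D_{c,k}$ satisfies $\E_s\ge C's^{-\alpha'}$.
\end{enumerate}
\end{theorem}
\textbf{Proof} See the Appendix.

\medskip
Hence a regression that three static components fit exactly may require $\epsilon^{-2.7}$ core components, for small $\epsilon$. The additional predictors in part (b) are autoregressions with roots near the unit circle. Each is useful only after a filter has cancelled its roots, and the loadings can cancel the roots of only one of them at a time.

For reduced rank regressions there is a simple remedy, which is to let the bound on $c$ grow from one component to the next.

\begin{theorem}\label{grow}
Let $\mu_t=Ax_t$ with $A$ of rank $r$. Suppose that step $i$ of (\ref{path}) minimizes over $\D_{c_i,k_i}$, where $c_1\ge c$ and $c_{i+1}\ge c_i+k_i$. Then $\E_s\le(1-1/r)^s$.
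\end{theorem}
\textbf{Proof} See the Appendix.

\section{Estimation and Cross-Validation}

The forecasting procedure of Pe\~na and Yohai (2025) estimates each term on a training sample. It then uses a validation sample to select first the lags, with no penalty, and then the penalty, from a grid that contains zero. The next theorem shows that these choices do not avoid the lower bounds.

\begin{theorem}\label{sample}
Let $(y_t,z_t)$ be strictly stationary and ergodic with finite variance, and let $(z_t',\dots,z_{t-c-k}')'$ have a nonsingular covariance matrix. Apply the least squares version of the procedure with lag bounds $c$ and $k$. Suppose that the training and validation samples are fixed positive fractions of the data and that the unpenalized fits are global minimizers. Then, almost surely, for each fixed $s$, the coefficients of the first $s$ terms fitted on the training sample remain bounded as the sample size grows, and each of their limit points is the beginning of a path in $\D_{c,k}$.
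\end{theorem}
\textbf{Proof} See the Appendix.

\medskip
So the lower bounds of Theorems \ref{lower} and \ref{bounded}, for the lags stated there, hold in the limit for these estimated forecasts. Stopping before step $s$ cannot reduce the limiting error.

The determinant criterion, which Pe\~na and Yohai use to define dynamic canonical correlations, does not avoid them either. In our models we may take $\mathrm{Cov}(\varepsilon_t)=\sigma^2I$ with any $\sigma$. The population criterion for a residual $R$ is then equivalent to $\sigma^2\log\det(I+\sigma^{-2}\mathrm{Cov}\,R_t)$, which tends to $\|R\|^2$, uniformly on bounded sets, as $\sigma\to\infty$. Its minimizers remain bounded, because $\det(I+S)\ge1+\mathrm{tr}\,S$ for $S\geq0$. By induction on the steps, with finite lags the limit points of its paths are least squares paths. Thus both lower bounds hold for this criterion, up to a factor of two, when $\sigma$ is large enough.

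\section{Conclusions}

Consistency of each core component does not imply that a short sequence of them forecasts well. With unrestricted lags, sequential fitting can multiply the required number of components by a power of the inverse accuracy, and never by more than its first power. With bounded lags and $k\ge2$, its worst-case exponent for reduced rank regressions is that of matching pursuit with an arbitrary dictionary. Better optimization of each step cannot remove these losses. This suggests revising the earlier components when a new one is added.

Three questions remain open. We have not determined the best exponent $\nu$ in Theorem \ref{lower}. We do not know whether the convergence with unrestricted lags can be polynomially slow for a fixed $r$. Finally, Theorem \ref{bounded}(b) does not cover $k=1$.

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Preliminary Results}

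Let $a_t$ be the standardized innovations of a purely nondeterministic $z_t$. We identify a series $R(B)a_t$ with its transfer function $R(w)$. This is a matrix in the Hardy space $H^2$ with real Taylor coefficients, and $\|R\|^2$ is the mean of the squared Frobenius norm of $R(w)$ over $|w|=1$. The rank of $R(w)$ is constant for almost all such $w$. We write $\|\cdot\|_\op$ for the spectral norm and $*$ for the conjugate transpose.

\begin{lemma}\label{wold}
A matrix $R\in H^2$ of rank $n$ is a sum of $n$ orthogonal terms $g_ib_i$, where $g_i$ is a column and $b_i$ is a row in $H^2$, and $|b_i(w)|=1$ almost everywhere. The set $\D_\infty$ consists of the matrices in $H^2$ of rank at most one. It is weakly closed, so best approximations from it exist.
\end{lemma}
\textbf{Proof.} The first claim is the Wold decomposition of $R(B)a_t$, whose $n$ standardized innovations are $b_i(B)a_t$; see Rozanov (1967). A matrix has rank at most one exactly when its $2\times2$ minors vanish in the open disc. Evaluation at a point of the disc is weakly continuous, so these matrices form a weakly closed set, which contains $\D_\infty$. Conversely, given $gb$, we first replace $g$ by a Taylor polynomial and then approximate $b(B)a_t$ by finite combinations of $z_t,z_{t-1},\dots$. This shows that $gb\in\D_\infty$. $\square$

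\medskip
A \emph{timed matrix} is a real matrix $X$ with an integer time $t_i$ attached to each row and an integer time $t'_j$ attached to each column. Its \emph{span} is the largest difference between two of these times. Put
\[
\widehat X(w)=\big(X_{ij}\,w^{t_i-t'_j}\big).
\]
For $|w|=1$ this is $X$ multiplied on both sides by diagonal unitary matrices that depend only on the times. The \emph{causal part} of $X$ is obtained by setting to zero the entries with $t_i<t'_j$, and $X$ is \emph{causal} if it equals its causal part. Two matrices are \emph{disjoint} if $X'Y=0$ and $XY'=0$.

Let $X$ and $Y$ be causal, with the same times. An \emph{elementary reduction of length $n$} from $X$ to $Y$ consists of a representation
\[
X=Y+\sum_l\sigma_lW_l
\]
and a matrix $K$ with causal part $Y$, such that:
\begin{enumerate}
\item[(i)] the $W_l$ are nonzero causal partial isometries whose ranks add up to $n$;
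\item[(ii)] $K,W_1,W_2,\dots$ are pairwise disjoint;
\item[(iii)] $\sigma_1>\sigma_2>\dots>\|K\|_\op$.
\end{enumerate}
We write $X\Rightarrow_nY$ if there is a chain of elementary reductions from $X$ to $Y$ of total length $n$. This relation is preserved by scaling and by adding zero rows and columns. Taking the direct sum of $p$ copies, each with its times shifted by any constant, multiplies the length by $p$.

\begin{lemma}\label{block}
If $X\Rightarrow_nY$, then every path in $\D_\infty$ that starts at $\widehat X$ is at $\widehat Y$ after $n$ steps. If $z_t=a_t$, the same holds in $\D_{c,k}$ whenever $c$ and $k$ are at least the span of $X$.
\end{lemma}
\textbf{Proof.} It is enough to treat an elementary reduction. A \emph{part} of a partial isometry $W$ is a matrix $W\Pi$, where $\Pi$ is an orthogonal projection onto a subspace of the range of $W^*$. Suppose that the current residual is
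\[
R=\sigma_1V+\sum_{l\ge2}\sigma_l\widehat W_l+\widehat Y,
\]
where $V\in H^2$ has rank $p\ge1$ and is almost everywhere a part of $\widehat W_1$. This holds initially with $V=\widehat W_1$.

Put $J=R+\widehat K-\widehat Y$. Since $\widehat K-\widehat Y$ contains only negative powers of $w$, the difference $\|J-M\|^2-\|R-M\|^2$ does not depend on $M\in H^2$. By (ii) and (iii), the largest singular value of $J(w)$ is $\sigma_1$, and its singular subspaces are those of $V(w)$. The Eckart--Young theorem, applied at each $w$, gives
\[
\|R-M\|^2\ge\|R\|^2-\sigma_1^2\qquad(M\in\D_\infty),
\]
with equality if and only if $M/\sigma_1$ is almost everywhere a rank one part of $V$.

Such an $M$ exists. Indeed, Lemma \ref{wold} gives $M\in\D_\infty$ with $\|\sigma_1V-M\|^2\le(p-1)\sigma_1^2$, and the Eckart--Young theorem forces $M/\sigma_1$ to be a rank one part of $V$. Hence every optimal step replaces $V$ by a part of rank $p-1$ that belongs to $H^2$. When $V$ is exhausted we continue with $W_2$, and so on. This proves the first claim.

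For the second, write an optimal term as $M=\sigma_1gb$, as in Lemma \ref{wold}. Since $gb$ is a part of $\widehat W_1$, we have $g=\widehat W_1b^*$ and $b=g^*\widehat W_1$ on the circle. The matrix $\widehat W_1$ is a polynomial of degree at most the span, and $g,b\in H^2$. Therefore $g$ and $b$ are polynomials of at most that degree. So all the minimizers over $\D_\infty$ belong to $\D_{c,k}$, and the two sets have the same minimizers. $\square$

\medskip
Now let $G$ be a lower triangular $n\times n$ matrix. Its \emph{corner} $l$ is the submatrix formed by rows $l,\dots,n$ and columns $1,\dots,l$. We use the following finite form of the distance formula of Arveson (1975); see also Parrott (1978). \emph{The entries above the diagonal of $G$ can be filled in so that the spectral norm of the resulting matrix equals the largest spectral norm of a corner of $G$.}

We say that $G$ has a \emph{strict step at $l$} if the largest singular value $\sigma$ of corner $l$ is simple and exceeds the norms of all the other corners. The step subtracts $P=\sigma uv'$, the leading term of the singular value decomposition of that corner, completed with zeros.

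\begin{lemma}\label{corner}
For a strict step, choose $\delta>0$ so that the other singular values of corner $l$ and the norms of the other corners are at most $(1-2\delta)\sigma$. Then there is a matrix $K$, disjoint from $P$, with lower triangular part $G-P$ and $\|K\|_\op\le(1-\delta)\sigma$.
\end{lemma}
\textbf{Proof.} All the corners of $G-\delta P$ have norm at most $(1-\delta)\sigma$. Fill it in to a matrix $K_0$ with the same bound. Since $uv'$ is supported in corner $l$, we have $u'K_0v=(1-\delta)\sigma$. Hence $u$ and $v$ are singular vectors of $K_0$, and $K=K_0-(1-\delta)P$ has the required properties. $\square$

\medskip
In particular, with the times $t_i=t'_i=i$, a strict step is an elementary reduction of length one.

We can now check (\ref{three}). With the inputs ordered as $(u,\phi,v)$, the transfer function of (\ref{ex}) is $\widehat G$, where
\[
G=\begin{pmatrix}3&0&0\\ \tau&0&0\\ \tau^2-1&\tau&2\end{pmatrix}
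=\tau^2\omega\begin{pmatrix}0&0&0\\ \tau&1&0\\ \tau^2&\tau&0\end{pmatrix}
+\begin{pmatrix}3&0&0\\ \tau\omega&-\tau^2\omega&0\\ -\omega&\tau\omega&2\end{pmatrix}.
\]
Corner 2 of $G$ has singular values $\tau^2$ and $1$, and the first summand is its leading term. Corners 1 and 3 have squared norms $\tau^4-\tau^2+10$ and $\tau^4-\tau^2+5$. So there is a strict step at 2. The second summand has a strict step at 1, which removes its first column, followed by a strict step at 3, which removes its last row. Lemma \ref{block} now gives (\ref{three}), and shows that each of the three minimizers is unique among all matrices of rank at most one in $H^2$.

\subsection{Proof of Theorem \ref{upper}}

The decomposition of $\mu$ and the existence of paths follow from Lemma \ref{wold}. The residual $R_i$ has rank at most $r+i$. By the same lemma, it is an orthogonal sum of at most $r+i$ elements of $\D_\infty$. The next step does at least as well as removing the largest of them. Therefore
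\[
\E_s\le\prod_{i=0}^{s-1}\Big(1-\frac1{r+i}\Big)=\frac{r-1}{r+s-1}.\qquad\square
\]

\subsection{Proof of Theorem \ref{lower}}

We first show how to substitute a timed matrix for a scalar parameter. We then apply this substitution to two explicit families of matrices, and iterate.

\medskip\noindent\textbf{The substitution.}
Let $X$ be a causal timed matrix of rank $r$, with times in $[0,N]$ and singular value decomposition $\sum_{a=1}^rd_au_av_a'$, where $d_a>0$. For an $n\times n$ matrix function $F(d)$, define
\[
F[X]=\sum_{a=1}^rF(d_a)\otimes u_av_a'.
\]
Its nonzero singular values are those of the matrices $F(d_a)$.

Fix a set $S\subset\{1,\dots,n\}$. In the $i$th block of rows and the $i$th block of columns, we use the times of $X$ increased by $(2N+1)i$. If $i\notin S$, we add a further $N$ to the times of the rows. Then all the entries in blocks above the diagonal are noncausal. All the entries in blocks below the diagonal, and in diagonal blocks with $i\notin S$, are causal. The diagonal blocks with $i\in S$ have the same time differences as $X$.

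Call $F$ \emph{admissible} if $F_{ii}(d)$ is a constant multiple of $d$ for each $i\in S$. In that case the diagonal blocks with $i\in S$ are multiples of $X$. Consequently, the causal part of $F[X]$ is obtained by replacing $F$ with its lower triangular part.

\begin{lemma}\label{subst}
Let $G(d)$ be lower triangular, admissible and continuous near $d_0$. Suppose that $G(d_0)$ has $p$ successive strict steps, at $l_1,\dots,l_p$. For $d$ near $d_0$ the same steps are strict; denote their terms by $P_j(d)$ and put $H=G-\sum_jP_j$. Assume that, whenever $l_j\in S$, the function $P_j$ is admissible and has constant norm.

Then there is an open interval $I$ containing $d_0$ such that
\[
G[X]\Rightarrow_{pr}H[X]
\]
for every causal $X$ of rank $r$ whose nonzero singular values lie in $I$.
\end{lemma}
\textbf{Proof.} The $P_j(d)$ are continuous near $d_0$, because the leading singular values are simple. The only diagonal entry in corner $l$ is $(l,l)$. Hence, if $l_j\notin S$, the diagonal entries of $P_j$ indexed by $S$ vanish. So all the $P_j$ and all the successive residuals are admissible.

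Take $I$ so small that Lemma \ref{corner} applies with a single $\delta$ to all the steps and all $d\in I$, and that
\[
(1-\delta)\sup_{d\in I}\|P_j(d)\|_\op<\inf_{d\in I}\|P_j(d)\|_\op\qquad(1\le j\le p).
\]
Let $K_j(d)$ be the matrices given by that lemma. They are admissible, so the causal part of $K_j[X]$ is $(G-P_1-\dots-P_j)[X]$. The $r$ rank one matrices $P_j(d_a)\otimes u_av_a'$ are disjoint from each other and from $K_j[X]$, and their norms exceed $\|K_j[X]\|_\op$.

If $l_j\notin S$, each of these $r$ matrices is causal, and we group those with equal norms. If $l_j\in S$, they all have the same norm and their sum $P_j[X]$ is causal. In both cases we obtain an elementary reduction of length $r$. $\square$

\medskip\noindent\textbf{A family that produces three copies from rank two.}
Let $L$ be a large constant, $S=\{1,3,5\}$ and $d_0=1$. Define
\begin{align*}
x&=(0,0,d,\sqrt{4L^2-d^2},L)',& y&=(L,\sqrt{L^2-1},1,0,0)',\\
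\tilde x&=(0,0,d,\sqrt{4L^2-d^2},-4L)',& \tilde y&=(L,-\sqrt{L^2-1},-1,0,0)'.
\end{align*}
Then $x'\tilde x=y'\tilde y=0$, $|x|^2=5L^2$, $|\tilde x|^2=20L^2$ and $|y|^2=|\tilde y|^2=2L^2$. With $E_{ij}$ denoting the matrix units, put
\begin{align*}
G_1(d)&=\tilde x\tilde y'+xy'+4LE_{21}+4E_{54}+d(E_{11}+E_{55})\\
&=\begin{pmatrix}
d&0&0&0&0\\ 4L&0&0&0&0\\ 2Ld&0&0&0&0\\ 2L\sqrt{4L^2-d^2}&0&0&0&0\\
-3L^2&5L\sqrt{L^2-1}&5L&4&d
\end{pmatrix}.
\end{align*}
This matrix has rank two. We claim that, for $d=1$ and $L$ large, it has successive strict steps at $3,2,2,4,4$.

\emph{Step 1.} Corner 3 is $\tilde x\tilde y'+xy'$, with squared singular values $40L^4$ and $10L^4$. Corners 1 and 5 have squared norms $25L^4+16L^2+1$ and $34L^4+17$. Up to isometries, corners 2 and 4 have the form
$\left(\begin{smallmatrix}b&0\\ 3L^2&a\end{smallmatrix}\right)$, where
\[
(b^2,a^2)=(16L^4+16L^2,\ 25L^4-25L^2)\quad\text{and}\quad(16L^4-4L^2,\ 25L^4+16),
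\]
respectively. By Sylvester's criterion, such a matrix has squared norm less than $40L^4$ if $b^2<40L^4$ and
\[
(40L^4-b^2)(40L^4-a^2)-360L^8>0 .
\]
The left side is $360L^6-400L^4$ for corner 2 and $60L^6-384L^4-64L^2$ for corner 4. Both are positive for large $L$. So the step is strict and subtracts $\tilde x\tilde y'$.

\emph{Step 2.} Corner 2 now has the row $(4L,0)$ followed by $(x_3,x_4,x_5)'(L,\sqrt{L^2-1})$. Its two squared singular values have sum $10L^4+11L^2$ and product $80L^4(L^2-1)$. They are therefore
\[
10L^4+3L^2+O(1)\quad\text{and}\quad 8L^2+O(1).
\]
Corners 3, 4 and 5 lie in rows 3 to 5, whose total sum of squares is $10L^4+17$. Corner 1 has squared norm $5L^4+16L^2+1$. So there is a strict step at 2.

\emph{Step 3.} What remains of corner 2 has rank one and squared norm $8L^2+O(1)$. As $L\to\infty$, its left singular vector concentrates on row 2 and its right singular vector tends to $(1,-1)'/\sqrt2$, up to sign. Hence rows 3 to 5 have total sum of squares $5L^2+o(L^2)$, and corner 1 has squared norm $4L^2+o(L^2)$. So there is a second strict step at 2, which makes that corner zero.

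\emph{Step 4.} The residual is now $xe_3'+4E_{54}+d(E_{11}+E_{55})$. The nonzero columns of corner 4 form the matrix
$\left(\begin{smallmatrix}\sqrt{4L^2-1}&0\\ L&4\end{smallmatrix}\right)$.
Its squared singular values have sum $5L^2+15$ and product $16(4L^2-1)$, so they are
\[
5L^2+11/5+o(1)\quad\text{and}\quad 64/5+o(1).
\]
Corners 1, 2, 3 and 5 have squared norms $1$, $0$, $5L^2$ and $L^2+17$. So there is a strict step at 4.

\emph{Step 5.} What remains of corner 4 has rank one and squared norm tending to $64/5$. Its right singular vector concentrates on column 4, and its left singular vector tends to $(1,-2)'/\sqrt5$, up to sign. The squared norms of corners 1, 2, 3 and 5 tend to $1$, $0$, $1$ and $1+256/25$, all less than $64/5$. So there is a second strict step at 4, which makes that corner zero.

Fix $L$ for which the claim holds. For $d$ near 1, the five steps leave $d\,\mathrm{diag}(1,0,1,0,1)$. Only the first step is at an index in $S$. Its term $\tilde x\tilde y'$ has constant norm, and its only nonzero diagonal entry is $-d$. Lemma \ref{subst} therefore gives $\delta\in(0,1/2)$ such that, omitting zero blocks,
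\begin{equation}\label{triple}
G_1[Y]\Rightarrow_{5r}Y\oplus Y\oplus Y
\end{equation}
for every causal $Y$ of rank $r$ whose nonzero singular values lie in $[1-2\delta,1+2\delta]$.

\medskip\noindent\textbf{A family that equalizes the singular values.}
With this $\delta$, take $S=\{1,3\}$, $d_0=0$ and
\[
G_2(d)=\begin{pmatrix}d&0&0\\ 1&0&0\\ \delta&1&d\end{pmatrix}.
\]
For $0\le d\le\delta$ it has rank two, and its two nonzero singular values lie in $[1-2\delta,1+2\delta]$.

Corner 2 is $\left(\begin{smallmatrix}1&0\\ \delta&1\end{smallmatrix}\right)$. Its singular values are distinct and its singular vectors have no zero coordinate. For $d=0$, corners 1 and 3 are a column and a row of corner 2, completed with a zero. Hence there are two successive strict steps at 2. For small $d$ they leave $d\,\mathrm{diag}(1,0,1)$. By Lemma \ref{subst} there is $\eta\in(0,\delta]$ such that
\begin{equation}\label{double}
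G_2[\eta X]\Rightarrow_{2r}\eta(X\oplus X)
\end{equation}
for every causal $X$ of rank $r$ with $\|X\|_\op\le1$.

\medskip\noindent\textbf{The recursion.}
Let $\Omega>1$ be the maximum of $\|G_1(d)\|_\op$ over $|d-1|\le2\delta$, and put $\theta=\eta/\Omega$. Start with the $1\times1$ matrix $X_0=(1)$, with both times zero, and define
\[
X_{j+1}=\Omega^{-1}G_1\big[G_2[\eta X_j]\big].
\]
By induction, $X_j$ is causal, of order $15^j$ and rank $4^j$, and $\|X_j\|_\op\le1$. The two substitutions multiply the span plus one by at most 6 and 10, so the span of $X_j$ is less than $60^j$.

Apply (\ref{triple}) to $Y=G_2[\eta X_j]$, which has rank $2\cdot4^j$, and then apply (\ref{double}) to the three copies of $Y$. We find that $X_{j+1}$ reduces to six copies of $\theta X_j$, with total length $10\cdot4^j+6\cdot4^j$. Therefore $X_j$ reduces to $6^j$ copies of $\theta^jX_0$ with length $s_j$, where
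\[
s_0=0,\qquad s_{j+1}=16\cdot4^j+6s_j,\qquad\text{that is,}\quad s_j=8(6^j-4^j).
\]
Take $A=\widehat X_j$. Since $\|A\|^2\le4^j$, Lemma \ref{block} gives $\E_{s_j}\ge(3/2)^j\theta^{2j}$ on every path. This proves (b).

To prove (a), let $X\neq0$ be causal with span $N$. Choose a nonzero column with the latest time, say $t'$, and normalize it to a unit vector $u$. Then $u$ is supported on rows with times at least $t'$, and $X'u$ is supported on columns with times at most $t'$. So $uu'X$ is causal, and its transfer function is a core term with lags $(N,N)$. The matrix $X-uu'X$ is causal and its rank is one less. Repeating this argument proves (a).

Finally, given $\epsilon<\theta^2$, choose $j\ge1$ with $\theta^{2j+2}\le\epsilon<\theta^{2j}$. More than $s_j$ components are needed, and
$s_j\ge4^j(3/2)^{j+1}\ge r\epsilon^{-\nu}$. $\square$

\subsection{Proof of Theorem \ref{bounded}}

\textbf{Part (a).} Sil'nichenko (2004) proved that, for any dictionary of unit vectors in a Hilbert space, the squared residual norm of the pure greedy algorithm after $s$ steps is at most $C\Lambda^2s^{-\alpha}$ whenever the target is a combination of dictionary elements whose coefficients have absolute sum at most $\Lambda$. A path is a run of this algorithm for the unit vectors of $\D_{c,k}$. The ordinary principal components of $Ax_t$ express $\mu$ as an orthogonal sum of $r$ elements of $\D_{c,0}$. So we may take $\Lambda=\sqrt r\,\|\mu\|$.

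\medskip\noindent\textbf{Part (b).} We may assume $\alpha'<1$. We use the following result of Klusowski and Siegel (2023, Section 2.1 and Propositions 1 to 3), after reindexing and normalizing. There are linearly independent unit vectors $f,g_1,g_2,\dots$ in $\ell^2$ and constants $\Lambda,C_0>0$ such that the sequence
\[
p_0=f,\qquad\lambda_i=\langle p_{i-1},g_i\rangle,\qquad p_i=p_{i-1}-\lambda_ig_i
\]
satisfies, for all $i\ge1$,
\begin{equation}\label{KS}
|\langle p_{i-1},g_j\rangle|<\lambda_i\ \ (j\ne i),\qquad
|\langle p_{i-1},f\rangle|\le\Lambda\lambda_i,\qquad
|p_i|^2\ge C_0i^{-\alpha'} .
\end{equation}
The second inequality holds because their target is a combination of two dictionary elements. Linear independence holds because each $g_i$ has a nonzero entry in a new coordinate. Given $s$, we identify the span of $f,g_1,\dots,g_s$ with $\mathbb R^{s+1}$.

\medskip\noindent\textbf{The predictors.}
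Let $u_t,v_t\in\mathbb R$, $\xi_t\in\mathbb R^{s+1}$ and $\zeta_t\in\mathbb R^{s+5}$ be independent standard Gaussian white noises, and put $\phi_t=f'\xi_t$. All transfer functions below refer to these noises. Let $\mu^0$ be the series (\ref{ex}), where $\tau$ will be chosen later.

Put $\pi_0(w)=(1-w)^{c+k-1}$. For $1\le i\le s$, let $\pi_i$ be a real polynomial with $\pi_i(0)=1$ whose roots are $\lfloor c/2\rfloor+\lfloor k/2\rfloor$ conjugate pairs of nonreal points of the unit circle. All these roots are chosen distinct, also for different $i$. For $0<\rho<1$, define the $s+5$ predictors $z_1,\dots,z_4,\tilde z_0,\dots,\tilde z_s$ by
\begin{align*}
(z_{1,t},z_{2,t},z_{3,t})'&=\mu^0_t,&
z_{4,t}&=\tau\omega\phi_{t-1}+2v_t,\\
\pi_0(\rho B)\tilde z_{0,t}&=u_{t-1}+\phi_t/\tau,&
\pi_i(\rho B)\tilde z_{i,t}&=g_i'\xi_t\quad(1\le i\le s),
\end{align*}
except that we add $1-\rho$ times a separate coordinate of $\zeta_t$ to the right side of each of these $s+5$ equations. The spectral density is then bounded below by a positive multiple of the identity. The optimal forecast $(z_{1,t},z_{2,t},z_{3,t})'$ tends to $\mu^0$ in norm as $\rho\to1$.

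By compactness, $\|\gamma\chi\|\ge\kappa_1\|\gamma\|\|\chi\|$ for polynomials of bounded degree, with $\kappa_1>0$. It follows that $\D_{c,k}$ is closed, so paths exist.

We shall prove that, as $\rho\to1$, the first $s+3$ terms of every path converge to the three terms in (\ref{three}), followed by
\begin{equation}\label{hard}
M_{3+i}=-\tau^2\omega\,\lambda_i\,e_2\,g_i'\xi_t,\qquad1\le i\le s .
\end{equation}
Each of these terms is a norm limit of elements of $\D_{c,k}$. For $M_1$ we use $\tilde z_0$, placing $(1-\rho B)^c$ in the component and $(1-\rho B)^{k-1}$ in the loadings. For $M_2$ and $M_3$ we use $z_1$ and $z_4$. For $M_{3+i}$ we use $\tilde z_i$ and divide the quadratic factors of $\pi_i(\rho B)$ between the component and the loadings.

\medskip\noindent\textbf{The possible limits.}
Let $M$ be a weak limit of a bounded sequence of elements of $\D_{c,k}$, with $\rho\to1$. In the second coordinate of $M$, let $\ell$ be the coefficient vector of $\xi_t$ at lag zero, and let $U$ be the transfer function from $u$. We claim that there is $\kappa>0$, depending only on $c$ and $k$, such that for some real $\lambda$
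\begin{equation}\label{alt}
\text{either }\ \ell=\lambda g_j\ \text{ with }1\le j\le s,\qquad
\text{or }\ \ell=\lambda f/\tau\ \text{ and }\ \|U\|\ge\kappa|\lambda| .
\end{equation}

Write the second coordinate of an element of the sequence as $\gamma(B)\beta(B)'z_t$, where $\gamma$ is scalar and $\|\gamma\|=1$. Let $\beta_i$ be the polynomial applied to $\tilde z_i$. The transfer functions from $u$ and from $\xi$ are
\[
U_\rho=\gamma\Big(\chi+\frac{w\beta_0}{\pi_0(\rho w)}\Big),\qquad
\gamma\Big(w\tilde\chi+\frac{\beta_0}{\tau\pi_0(\rho w)}\Big)f'+\sum_{i=1}^s\frac{\gamma\beta_i}{\pi_i(\rho w)}\,g_i',
\]
where $\chi$ and $\tilde\chi$ are polynomials and $\deg\chi\le c+2$. By linear independence, each $\gamma\beta_i/\pi_i(\rho w)$ with $i\ge1$ is bounded in $H^2$. Multiplying by $\pi_i(\rho w)$, we see that $\beta_i$ is bounded.

The linear map $(\chi,\beta_0)\mapsto\chi\pi_0+w\beta_0$ is injective, because $\deg\beta_0\le c<c+k-1$. Multiplying $U_\rho$ by $\pi_0(\rho w)$, we therefore obtain
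\begin{equation}\label{kap}
\kappa\,(\|\chi\|+\|\beta_0\|)\le\|U_\rho\|
\end{equation}
for $\rho$ close to or equal to one, where $\kappa$ depends only on $c$ and $k$.

Pass to a subsequence along which $\gamma,\chi,\beta_0,\dots,\beta_s$ converge. The Taylor coefficients of the rational functions above converge too. So $U=U_1$ and, by Fatou's lemma, the limits satisfy $\gamma\beta_i/\pi_i\in H^2$ for $0\le i\le s$. A rational function in $H^2$ has no pole on the circle, so $\pi_i$ divides $\gamma\beta_i$.

If $\beta_i\ne0$ with $i\ge1$, then $\gamma$ must contain at least $\lfloor k/2\rfloor$ pairs of roots of $\pi_i$. If $\beta_0\ne0$, then $(1-w)^{k-1}$ must divide $\gamma$. Since $k\ge2$, any two of these conditions would force $\deg\gamma>k$. Hence at most one of $\beta_0,\dots,\beta_s$ is nonzero. Now
\[
\ell=\gamma(0)\Big(\beta_0(0)f/\tau+\sum_{i=1}^s\beta_i(0)g_i\Big),
\]
and (\ref{alt}) follows from (\ref{kap}) at $\rho=1$.

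\medskip\noindent\textbf{Convergence of the paths.}
Fix $\tau>\max(4,\Lambda/\kappa)$. Let $R_i=\mu^0-M_1-\dots-M_i$, with the terms (\ref{three}) and (\ref{hard}). We first show that $M_i$ is the unique best approximation to $R_{i-1}$ among the weak limits just described. For $i\le3$ this follows from the verification of (\ref{three}), since these limits have rank at most one.

For step $3+i$, after dividing by $-\tau^2\omega$, the residual is $R=e_2\,p_{i-1}'\xi_t$. For any weak limit $M$ we have
\[
\|R-M\|^2\ge|p_{i-1}-\ell|^2+\|U\|^2 .
\]
In the first case of (\ref{alt}), by (\ref{KS}), this gives $\|R-M\|^2\ge|p_{i-1}|^2-\lambda_i^2$. Equality requires $\ell=\lambda_ig_i$ and that all the other coefficients of $M$ vanish. In the second case,
\[
\|R-M\|^2\ge|p_{i-1}|^2-\frac{2\lambda}{\tau}\langle p_{i-1},f\rangle+\kappa^2\lambda^2
\ge|p_{i-1}|^2-\frac{\Lambda^2\lambda_i^2}{\tau^2\kappa^2}>|p_{i-1}|^2-\lambda_i^2 .
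\]
This proves uniqueness.

Now take any sequence $\rho\to1$ and any corresponding paths $(M_i^\rho,R_i^\rho)$. Suppose that $R_{i-1}^\rho\to R_{i-1}$ in norm, as is true for $i=1$. The minimizers $M_i^\rho$ are bounded. Along any subsequence on which they converge weakly to some $M$,
\[
\|R_{i-1}-M\|\le\liminf\|R_i^\rho\|\le\limsup\|R_i^\rho\|\le\|R_{i-1}-M_i\|,
\]
where the last inequality holds because $M_i$ is a norm limit of competitors. By uniqueness, $M=M_i$. The norms of the residuals also converge, so $R_i^\rho\to R_i$ in norm.

By induction, $\E_{s+3}$ tends to $\tau^4\omega^2|p_s|^2/\|\mu^0\|^2$, uniformly over the paths. For $\rho$ close enough to one, every path therefore satisfies
\[
\E_s\ge\E_{s+3}\ge\frac{\tau^4\omega^2C_0}{2\|\mu^0\|^2}\,s^{-\alpha'} .
\]
The constant depends only on $c$, $k$ and $\alpha'$. $\square$

\subsection{Proof of Theorem \ref{grow}}

Let $\mathcal V$ be the column space of $A$. Suppose that $R_{i-1}$ takes values in $\mathcal V$ and is a linear function of $z_t,\dots,z_{t-c_i}$, as is true for $i=1$. The projection of $R_{i-1}$ on its first ordinary principal component belongs to $\D_{c_i,0}$ and explains at least a fraction $1/r$ of its variance. Hence $\|R_i\|^2\le(1-1/r)\|R_{i-1}\|^2$.

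Projecting the loadings of a term on $\mathcal V$ strictly reduces its error unless the term already takes values in $\mathcal V$. So $R_i$ takes values in $\mathcal V$. It involves at most $c_i+k_i\le c_{i+1}$ lags, which completes the induction. $\square$

\subsection{Proof of Theorem \ref{sample}}

Identify a term with the coefficients of $\gamma(B)\beta(B)'$. These form a closed cone in a space of finite dimension. By the ergodic theorem, the second moments of $(y_{t+h},z_t,\dots,z_{t-c-k})$ over the training sample and over the validation sample converge almost surely to their expectations.

Suppose that the first $i-1$ fitted terms are bounded, and take a subsequence along which they converge to the beginning of a path, with residual $R_{i-1}$. Up to an additive constant, both sample losses for the next term $M$ are quadratic functions that converge to $\|R_{i-1}-M\|^2$, and this limit is strictly convex. Hence the unpenalized fit with lags $(c,k)$ is bounded, and its validation loss tends to the minimum over $\D_{c,k}$.

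By the selection rule, the selected fit has no larger validation loss. It is therefore also bounded, and each of its limit points minimizes $\|R_{i-1}-M\|$ over $\D_{c,k}$. The theorem follows by induction on $i$. $\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arveson, W. (1975). Interpolation problems in nest algebras. \emph{Journal of Functional Analysis}, 20, 208--233.
\item Baratchart, L., Nazarov, F. L. and Peller, V. V. (2009). Analytic approximation of matrix functions in $L^p$. \emph{Journal of Approximation Theory}, 158, 242--278.
\item Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.
\item DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 5, 173--187.
\item Klusowski, J. M. and Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.
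\item Livshits, E. D. (2009). Lower bounds for the rate of convergence of greedy algorithms. \emph{Izvestiya: Mathematics}, 73, 1197--1215.
\item Livshitz, E. D. and Temlyakov, V. N. (2003). Two lower estimates in greedy approximation. \emph{Constructive Approximation}, 19, 509--523.
\item Parrott, S. (1978). On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. \emph{Journal of Functional Analysis}, 30, 311--328.
\item Pe\~na, D., Smucler, E. and Yohai, V. J. (2019). Forecasting multiple time series with one-sided dynamic principal components. \emph{Journal of the American Statistical Association}, 114, 1683--1694.
\item Pe\~na, D. and Yohai, V. J. (2025). Forecasting high dimensional time series with dynamic dimension reduction. arXiv:2509.19418.
\item Reinsel, G. C. and Velu, R. P. (1998). \emph{Multivariate Reduced-Rank Regression}. Springer.
\item Rozanov, Yu. A. (1967). \emph{Stationary Random Processes}. Holden-Day.
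\item Sil'nichenko, A. V. (2004). Rate of convergence of greedy algorithms. \emph{Mathematical Notes}, 76, 582--586.
\item Stegeman, A. and Comon, P. (2010). Subtracting a best rank-1 approximation may increase tensor rank. \emph{Linear Algebra and its Applications}, 433, 1276--1300.
\item Vandchali, M. A., Liao, F. and Kyrillidis, A. (2025). One rank at a time: cascading error dynamics in sequential learning. arXiv:2505.22602.
\end{list}

\end{document}
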